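# On Large Deviation Efficiency in Gaussian Linear Models of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study large deviation criteria in the Gaussian linear model $Y=A\theta+\xi$ with known noise level. The parameter lies in the unit ball of a Hilbert space, the target $C\theta$ is measured in a Hilbert norm, and $A$, $C$ are arbitrary bounded operators. The minimax bound of Puhalskii and Spokoiny can fail to be sharp in this model when the effective dimension is comparable with the exponent of the error probability. We find the bound that replaces it.

The main result states that, at error probability $e^{-L}$ with $L\ge2$, the squared minimax radius equals the value of an explicit convex programme up to a factor $1-O(\log L/L)$. The constant is absolute, the order of the remainder is optimal, and linear estimators depending on $L$ attain the bound. A parallel theorem, with a larger remainder, holds for signal detection.

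For Sobolev ellipsoids in white noise we obtain a large deviation version of Pinsker's theorem with an explicit rate function. We also find the second term of the minimax Bahadur risk at a fixed accuracy.

**Contents.** 1 Introduction. 2 The Model and the Entropy Bound. 3 A Minimax Theorem. 4 Hypotheses Testing and the Bound of Puhalskii and Spokoiny. 5 Statistical Applications. A Appendix.

## 1 Introduction

Chernoff, 1952 and Bahadur, 1960 proposed to judge tests and estimators by how fast their error probabilities decay. Puhalskii and Spokoiny, 1996 built a decision theory on this criterion. They derived a minimax lower bound from finite subexperiments and proved that it is sharp when the likelihood admits a uniform regular approximation. In a Gaussian shift model their bound has a simple meaning: at error probability $e^{-L}$, the noise acts as a deterministic perturbation of squared norm $2L$. For ellipsoids, the resulting problem of optimal recovery has a linear solution, by Melkman and Micchelli, 1979.

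This description leaves out the noise that accumulates over many coordinates. That noise governs the opposite regime, treated by Pinsker, 1980. He found the asymptotic minimax quadratic risk on ellipsoids of large effective dimension, and his solution is also linear. Tsybakov, 1997 extended it to other fixed loss functions, and Allard, 2025 recently refined the asymptotics of the risk. Neither theory gives the minimax risk when $L$ and the effective dimension are comparable.

Results covering wider ranges have mostly been accurate to a constant factor. Under quadratic loss, linear estimators are minimax within a factor $1.25$ in diagonal problems (Donoho, Liu and MacGibbon, 1990) and within a factor $4$ for general operators (Pathak, Wainwright and Xiao, 2024). Ma, Verchand and Samworth, 2024 give methods for finding the order of minimax quantiles. Sharp results on quantiles are available for one linear functional (Donoho, 1994) and for regression without a parameter constraint (El Hanchi, Maddison and Erdogdu, 2024). In signal detection, Ermakov, 1990, 2008 found sharp asymptotics for fixed and for moderately small errors, and Kim, 2026 found separation rates for prescribed errors.

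We determine the minimax radius for every bounded ellipsoid, every Hilbert norm loss and every $L\ge2$, with relative error $O(\log L/L)$ and an absolute constant. No assumption is made on the dimension or on the spectra of the operators, and the operators need not commute. In particular, the advantage of nonlinear over linear estimators vanishes at high confidence, uniformly over all these problems.

Section 2 defines the bound. It is the largest Bayes risk obtainable by choosing a Gaussian prior and changing the law of the noise at a Kullback–Leibler cost of at most $L$. Such changes of measure underlie the sphere-packing bound of Haroutunian, 1968. The duality between relative entropy constraints and exponential quadratic criteria is familiar from robust filtering; see Whittle, 1981 and Levy and Nikoukhah, 2004. Gaussian priors come from Pinsker's proof.

Section 3 contains the minimax theorem. The difficulty is that the least favourable Gaussian prior need not concentrate on the ellipsoid, and the loss need not concentrate either. We replace concentration by a small-ball estimate, proved in the appendix: in any dimension, two Gaussian quadratic forms are simultaneously close to their means with polynomially large probability. The optimality conditions place the log-likelihood ratio in the span of two such forms.

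Section 4 treats signal detection and gives a condition under which the bound of Puhalskii and Spokoiny is sharp. Section 5 evaluates the new bound for diagonal problems and Sobolev ellipsoids.

The upper bounds use standard tools. To our knowledge the matching lower bounds, and the asymptotics derived from them, are new. Our procedures depend on $L$ and on the ellipsoid, and we do not study adaptation.

## 2 The Model and the Entropy Bound

### 2.1 The model

Let $A:\mathcal H\to\mathcal Y$ and $C:\mathcal H\to\mathcal Z$ be bounded operators between nonzero separable real Hilbert spaces, with $C\neq0$. We observe
$$Y=A\theta+\xi,\qquad \|\theta\|\le1, \tag{2.1}$$
where $\xi$ is standard Gaussian white noise on $\mathcal Y$. The law of $Y$ is $P_\theta$. A known noise level and a bounded ellipsoid can be absorbed into $A$ and $C$. Put
$$e(c)=\inf_T\sup_{\|\theta\|\le1}P_\theta(\|T-C\theta\|>c),\qquad r(L)=\inf\{c\ge0:\ e(c)\le e^{-L}\},$$
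where $T$ runs over all estimators, possibly randomised. We define $r_{\rm lin}(L)$ in the same way, allowing only $T=WY$ with a Hilbert–Schmidt operator $W$.

**Example 2.1** *Sequence model.* We observe $y_i=f_i+\sigma_i\xi_i$, where $\sum a_i^2f_i^2\le1$, and estimate $f$ in $\ell_2$. Here $\theta_i=a_if_i$, $A={\rm diag}(1/(a_i\sigma_i))$ and $C={\rm diag}(1/a_i)$. We assume that $a_i$ and $a_i\sigma_i$ are positive and bounded away from zero.

**Example 2.2** *Regression with an arbitrary fixed design.* Let $\mathcal H$ be a reproducing kernel space and $A\theta=(\theta(x_k)/\sigma)_{k\le n}$. Let $C$ be a bounded embedding into some $L_2(\nu)$. In general $A^*A$ and $C^*C$ do not commute.

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $K(Q,P)$ for the Kullback–Leibler information, and $\psi(s)=s-1-\log s$. For $s>0$,
$$(s-1)^2\le2\max(1,s)\psi(s),\qquad s\le2+2\psi(s). \tag{2.2}$$

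We shall use the following standard fact. Let $Q$ and $P$ be equivalent finite-dimensional Gaussian laws, and let $s_j$ be the eigenvalues of the covariance of $Q$ relative to that of $P$. Under $Q$, the variable $\log dQ/dP$ is a quadratic polynomial in a standard Gaussian vector. Its quadratic part has eigenvalues $(s_j-1)/2$, and
$$\sum_j\psi(s_j)\le2K(Q,P). \tag{2.3}$$

### 2.2 The bound

For a Hilbert–Schmidt operator $W$, a number $t>\|W\|^2$ and $b\in\mathcal Z$, Gaussian integration gives
$$2t\log E\exp\frac{\|b+W\xi\|^2}{2t}=-t\log\det(I-WW^*/t)+\langle b,(I-WW^*/t)^{-1}b\rangle. \tag{2.4}$$
Taking $b=(WA-C)\theta$ and maximising over the unit ball, we obtain
$$J(t,W)=-t\log\det(I-WW^*/t)+\|(I-WW^*/t)^{-1/2}(WA-C)\|^2 .$$
By (2.4), $J$ is jointly convex. It is nonincreasing in $t$, and $J(t,W)\ge\|W\|_2^2$.

**Definition 2.1** *The entropy bound at level $L\ge0$ is*
$$V(L)=\inf\{2Lt+J(t,W):\ t>\|W\|^2\}.$$

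The function $V$ is concave and nondecreasing, with $0<V\le\|C\|^2$. Its initial value
$$V(0)=\inf_W\{\|W\|_2^2+\|WA-C\|^2\}$$
is the linear minimax quadratic risk.

### 2.3 The dual form

Suppose that the spaces are finite-dimensional and $\dim\mathcal Y=m$. Let $(\theta,Y)$ now be any centred Gaussian pair, with covariance $\Gamma$. Define its Bayes risk and its information cost by
$$B(\Gamma)=\min_WE\|C\theta-WY\|^2,$$
$$K_1(\Gamma)=E\,K(\mathcal L(Y|\theta),P_\theta)=\tfrac12\big[E\|Y-A\theta\|^2-m-\log\det{\rm Cov}(Y|\theta)\big].$$
Let $\mathcal K(L)$ be the set of $\Gamma$ with $E\|\theta\|^2\le1$ and $K_1(\Gamma)\le L$. Since ${\rm Cov}(Y-A\theta)\succeq{\rm Cov}(Y|\theta)$,
$$\operatorname{tr}\psi({\rm Cov}(Y-A\theta))\le2L,\qquad\Gamma\in\mathcal K(L). \tag{2.5}$$

**Lemma 2.1** *In finite dimensions, for $L>0$, the set $\mathcal K(L)$ is convex and compact, and*
$$V(L)=\max_{\Gamma\in\mathcal K(L)}B(\Gamma).$$

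**Proof** We have $\log\det{\rm Cov}(Y|\theta)=\inf_D\log\det{\rm Cov}(Y-D\theta)$. Hence $K_1$ is convex and lower semicontinuous. Together with (2.5), this proves the first claim.

Fix $W$. The pair $\theta=0$, $Y=\xi$ has $K_1=0<L$, so Lagrange duality gives
$$\max_{\mathcal K(L)}E\|C\theta-WY\|^2=\inf_{t>0}\Big\{2Lt+\sup_{E\|\theta\|^2\le1}\big[E\|C\theta-WY\|^2-2tK_1(\Gamma)\big]\Big\}.$$
If $t\le\|W\|^2$, the inner supremum is infinite. To see this, take $\theta=0$ and inflate the variance of $Y$ along a top singular vector of $W$.

If $t>\|W\|^2$, apply the Gibbs variational principle conditionally on $\theta$. The best conditional law of $Y$ has density proportional to $\exp(\|C\theta-Wy\|^2/2t)$ with respect to $P_\theta$. This law is Gaussian, with constant covariance and mean linear in $\theta$. By (2.4) the supremum therefore equals $J(t,W)$.

It remains to minimise over $W$. The function $E\|C\theta-WY\|^2$ is convex in $W$ and linear in $\Gamma$, so the minimax theorem of Sion, 1958 permits the interchange. □

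In the general case, fix increasing finite-dimensional subspaces $\mathcal H_j$ with dense union and $C\mathcal H_1\ne\{0\}$. The $j$-th submodel has $\theta\in\mathcal H_j$ and target space $C\mathcal H_j$. Its observation is the projection of $Y$ on a nonzero finite-dimensional space containing $A\mathcal H_j$. Let $V_j$ be its entropy bound.

The discarded part of $Y$ is independent noise. Thus any estimator, after projection on $C\mathcal H_j$, is a randomised estimator in the submodel with no larger error. Compressing $W$ also shows that $V_j(0)\le V(0)$.

**Lemma 2.2** *For $L>0$, $V(L)\le\liminf_jV_j(L)$.*

**Proof** Call the lower limit $v$. Choose $(t_j,W_j)$ within $1/j$ of optimality in the $j$-th submodel, and extend $W_j$ by zero. Both $t_j$ and $\|W_j\|_2$ are bounded. Along a subsequence, $V_j(L)\to v$, $t_j\to t_0$, and $W_j\to W$ weakly in the Hilbert–Schmidt space. Then $\|W\|^2\le t_0$.

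Fix $t>t_0$ and $\theta\in\bigcup\mathcal H_j$ with $\|\theta\|\le1$. The left side of (2.4), with $b=(WA-C)\theta$, is convex in $W$ and lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. Since it is nonincreasing in $t$, its value at the limit $W$ is at most $v-2Lt_0$. By density, $J(t,W)\le v-2Lt_0$. Now let $t\downarrow t_0$. □

## 3 A Minimax Theorem

**Theorem 3.1** *There is an absolute constant $\kappa$ such that the following holds in every model (2.1), for every $L>0$.*

1. *For every Hilbert–Schmidt operator $W$ and every $t>\|W\|^2$,*
$$\sup_{\|\theta\|\le1}P_\theta\big(\|WY-C\theta\|^2>2Lt+J(t,W)\big)\le e^{-L}.$$
2. *For every estimator $T$ and every $\varepsilon\in(0,1/2]$,*
$$\sup_{\|\theta\|\le1}P_\theta\big(\|T-C\theta\|^2>(1-\varepsilon)V(L)\big)\ge\Big(\frac{\varepsilon}{1+L}\Big)^{\kappa}e^{-L}.$$

*Consequently, with another absolute constant $\kappa'$,*
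$$\Big(1-\kappa'\frac{\log L}{L}\Big)V(L)\le r(L)^2\le r_{\rm lin}(L)^2\le V(L),\qquad L\ge2. \tag{3.1}$$

The lower bound rests on the next lemma, which is proved in the appendix.

**Lemma 3.1** *There is an absolute constant $\kappa_1$ with the following property. Let $z=(u,v)$ be standard Gaussian in $R^m\times R^p$, $m\ge1$. Let $H_0,H_1$ be symmetric matrices such that $z^TH_0z$ depends only on $v$, and let $0<\delta\le1/2$. Then there are unit vectors $h=h(v)\in R^m\times\{0\}$ and a Borel set $\Omega$, invariant under $(u,v)\mapsto(u,-v)$, such that $P(z\in\Omega)\ge\delta^{\kappa_1}$ and*
$$|z^THz-\operatorname{tr}H+h^THh|\le\delta\|H\|_2\qquad\text{for all }z\in\Omega,\ H\in{\rm span}(H_0,H_1).$$

**Proof of Theorem 3.1** Part 1 follows from (2.4) and Markov's inequality.

For part 2, put $\gamma=\varepsilon/4$ and $\delta=\gamma/(1+L)$. We prove that, in finite dimensions and with $V=V(L)$,
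$$\sup_{\|\theta\|\le1}P_\theta\big(\|T-C\theta\|^2\ge(1-3\gamma)V\big)\ge\tfrac12\delta^{\kappa_1}e^{-L-1}. \tag{3.2}$$
This suffices. By Lemma 2.2 it can be applied to a submodel with $V_j(L)>(1-\gamma)V(L)$. The numerical factors can be absorbed into $\kappa$ because $\varepsilon/(1+L)\le1/2$.

*Step 1: the prior.* Multiplying $A$ and $C$ by $\sqrt{1-\gamma}$ multiplies the second term of $J$ by $1-\gamma$ and leaves the first unchanged. Lemma 2.1, applied to these operators, therefore gives after rescaling $\theta$ a covariance $\Gamma_0$ with
$$E\|\theta\|^2\le1-\gamma,\qquad K_1(\Gamma_0)\le L,\qquad B(\Gamma_0)\ge(1-\gamma)V.$$
Let $\pi$ be the corresponding law of $\theta$, and restrict $\theta$ to the linear support of $\pi$. Then $\bar P(d\theta,dy)=\pi(d\theta)P_\theta(dy)$ is a nondegenerate centred Gaussian law. Denote its covariance by $\bar\Gamma$. We have $K(\mathcal N(0,\Gamma_0),\bar P)=K_1(\Gamma_0)\le L$.

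*Step 2: the change of measure.* Minimise $K(\mathcal N(0,\Gamma),\bar P)$ over positive definite $\Gamma$ subject to
$$E\|\theta\|^2\le1-\gamma,\qquad B(\Gamma)\ge(1-2\gamma)V.$$
The objective is smooth and convex and has compact sublevel sets. The function $B$ is smooth, concave and positively homogeneous. The matrix $\Gamma_0$ is feasible, and $s\Gamma_0$ is strictly feasible for $s$ slightly below $1$. So there is a minimiser $\Gamma$ satisfying the Kuhn–Tucker conditions, and $Q=\mathcal N(0,\Gamma)$ obeys $K(Q,\bar P)\le L$.

Write $E_Q(\theta|Y)=DY$ and $x=(\theta,y)$. Consider the quadratic forms
$$F_0(x)=\|C(\theta-Dy)\|^2,\qquad F_1(x)=\|\theta\|^2,\qquad F_2(x)=\tfrac12x^T(\bar\Gamma^{-1}-\Gamma^{-1})x .$$
For every $\Gamma'$ we have $B(\Gamma')\le E_{\Gamma'}F_0$, with equality at $\Gamma$. Hence the matrix of $F_0$ is the gradient of $B$ at $\Gamma$. The matrices of $F_1$ and $F_2$ are the gradients of $E\|\theta\|^2$ and of the objective. The Kuhn–Tucker conditions thus give
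$$F_2\in{\rm span}(F_0,F_1). \tag{3.3}$$
Moreover,
$$\Lambda:=\log\frac{dQ}{d\bar P}=K(Q,\bar P)+F_2-E_QF_2 .$$

*Step 3: a symmetric event.* Under $Q$, the vectors $Y$ and $\eta=\theta-DY$ are independent. Write them as invertible linear images of independent standard Gaussian vectors $u$ and $v$, respectively. Let $F_i=z^TH_iz$ with $z=(u,v)$.

The form $F_0=\|C\eta\|^2$ depends only on $v$. The matrices $H_0$ and $H_1$ are positive semidefinite, so
$$\|H_0\|_2\le\operatorname{tr}H_0=B(\Gamma),\qquad\|H_1\|_2\le\operatorname{tr}H_1\le1-\gamma.$$
The eigenvalues of $H_2$ are $(s_j-1)/2>-1/2$. The first inequality in (2.2) implies $(s-1)^2\le4\psi(s)+4\psi(s)^2$. Hence (2.3) gives $\|H_2\|_2\le2(1+L)$.

Take $\Omega$ from Lemma 3.1. By (3.3) the lemma covers all three matrices. Since $h^TH_1h\ge0$, $h^TH_0h=0$ and $h^TH_2h\ge-1/2$, on $\Omega$ we have
$$\|\theta\|^2\le1,\qquad\|C\eta\|^2\ge(1-3\gamma)V,\qquad\Lambda\le L+\tfrac12+2\gamma\le L+1. \tag{3.4}$$

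*Step 4: two points.* The points $(u,v)$ and $(u,-v)$ give the same observation, while their targets differ by $2C\eta$. Whatever value $T$ takes, its error is at least $\|C\eta\|$ at one of them. Both $Q$ and $\Omega$ are invariant under this reflection, so
$$Q\big(\Omega,\ \|T-C\theta\|^2\ge(1-3\gamma)V\big)\ge\tfrac12\delta^{\kappa_1}.$$
By (3.4), the $\bar P$-probability of this event is at least $\frac12\delta^{\kappa_1}e^{-L-1}$. Since $\|\theta\|\le1$ on $\Omega$, that probability is at most the left side of (3.2). This proves part 2.

For (3.1), let $L'=L-3\kappa\log L-1$. If $L'\le0$, the lower bound is trivial for large enough $\kappa'$. Otherwise apply part 2 at level $L'$ with $\varepsilon=1/L$. The resulting probability exceeds $e^{-L}$. Hence, by concavity,
$$r(L)^2\ge(1-1/L)V(L')\ge(1-1/L)\frac{L'}{L}V(L).\qquad\square$$

**Remark 3.1** The order of the remainder in (3.1) is optimal. Take scalars $A=C=a$ with $a^2\ge2L$. The estimator $T=Y$ gives $r(L)^2\le2L-\log L$ for large $L$, whereas $V(L)\ge2L$ by Theorem 4.2 below. The constants in our proof are large, and we have not tried to reduce them.

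## 4 Hypotheses Testing and the Bound of Puhalskii and Spokoiny

Both results of this section use a known rank reduction; see Barvinok, 1995 and Pataki, 1998.

**Lemma 4.1** *In finite dimensions, for every $\Sigma\succeq0$ there is a vector $\theta_*$ with*
$$\|\theta_*\|^2=\operatorname{tr}\Sigma,\qquad\|A\theta_*\|^2=\operatorname{tr}A\Sigma A^T,\qquad\|C\theta_*\|^2\ge\operatorname{tr}C\Sigma C^T.$$

**Proof** Maximise $\operatorname{tr}CXC^T$ over the compact convex set of $X\succeq0$ with $\operatorname{tr}X=\operatorname{tr}\Sigma$ and $\operatorname{tr}AXA^T=\operatorname{tr}A\Sigma A^T$. The maximum is attained at an extreme point. If $X$ has rank at least two, the symmetric matrices on its range form a space of dimension at least three. Then $X$ can be perturbed in both directions within the set. So every extreme point has the form $\theta_*\theta_*^T$. □

### 4.1 Hypotheses testing

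In model (2.1), we test $\theta=0$ against $\|C\theta\|>c$. Let $r_T(L)$ be the infimum of those $c$ for which some randomised test has all its error probabilities at most $e^{-L}$. In finite dimensions put $K_0(\Gamma)=K(\mathcal L(Y),P_0)$ and
$$U(L)=\max\{E\|C\theta\|^2:\ \Gamma\in\mathcal K(L),\ K_0(\Gamma)\le L\}.$$
In general, let $U(L)$ be the supremum of these values over the submodels.

**Theorem 4.1** *There is an absolute constant $\kappa_2$ such that, in every model (2.1) and for every $L\ge2$,*
$$\big(1-\kappa_2(\log L/L)^{1/3}\big)U(L)\le r_T(L)^2\le U(L).$$
*In finite dimensions the upper bound is achieved by tests of the form $1(Y^TMY>\tau)$.*

**Proof** *Upper bound.* Work first in finite dimensions. Let $c^2>U(L)$, and assume that the alternative is nonempty. The sets
$$\mathcal G_0=\{G:K(\mathcal N(0,G),P_0)\le L\},\qquad\mathcal G_1=\{{\rm Cov}\,Y:\Gamma\in\mathcal K(L),\ E\|C\theta\|^2\ge c^2\}$$
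are convex, compact and disjoint. Choose $M$ and $\tau$ so that $\operatorname{tr}MG<\tau$ on $\mathcal G_0$ and $\operatorname{tr}MG>\tau$ on $\mathcal G_1$.

Suppose that the test errs with probability at least $e^{-L}$ at some $\theta$ in the alternative. The law of $Y$ conditioned on an error has divergence at most $L$ from $P_\theta$. Gaussian laws maximise entropy for a given covariance, so the second-moment matrix of $(\theta,Y)$ under this law belongs to $\mathcal K(L)$. The conditional mean of $Y^TMY$ then exceeds $\tau$, a contradiction. The same argument with $\mathcal G_0$ treats the null hypothesis.

In infinite dimensions, take a weak-* cluster point in $L_\infty(P_0)$ of the tests for the submodels. The error bounds hold for it on $\bigcup\mathcal H_j$. They extend to all $\theta$ because $P_\theta$ is continuous in total variation.

*Lower bound.* It suffices to work in finite dimensions. Let $\varepsilon=\kappa_3(\log L/L)^{1/3}$; we may assume that $\varepsilon<1/2$. Put $k=\lceil3000/\varepsilon^2\rceil$. For a large enough absolute constant $\kappa_3$,
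$$k\le L,\qquad2k\log k+2\le\varepsilon L/2 .$$
Mix an optimal covariance with that of $(0,\xi)$, using weights $1-\varepsilon$ and $\varepsilon$. This gives a Gaussian pair with
$$E\|\theta\|^2\le1-\varepsilon,\qquad E\|C\theta\|^2=(1-\varepsilon)U(L),\qquad K_0,K_1\le(1-\varepsilon)L.$$

Write $\theta=Sz$, $Y=G_0z$ and $Y-A\theta=G_1z$ with $z$ standard Gaussian. Let $\Pi$ project on the span of the top $k$ right singular vectors of each of $S,CS,G_0,G_1$, so that its rank is at most $4k$. Put $\Delta=I-\Pi+\Pi/\sqrt k$. By (2.2), (2.3) and (2.5),
$$\|S\Delta\|^2\le\frac2k,\quad\|CS\Delta\|^2\le\frac{2E\|C\theta\|^2}k,\quad\|G_i\Delta\|^2\le\frac{12L}k,\quad\|G_i\Pi\|_2^2\le12L. \tag{4.1}$$

Apply Lemma 4.1 to $\Sigma=(1-1/k)S\Pi S^T$, and put $b_i=\sqrt{1-1/k}\,\|G_i\Pi\|_2$. Since $AS=G_0-G_1$, we have $\|A\theta_*\|\le b_0+b_1$. So there is a point $y_*$ with $\|y_*\|\le b_0$ and $\|y_*-A\theta_*\|\le b_1$. Let $Q$ be the law of
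$$\theta'=\theta_*+S\Delta z,\qquad Y'=y_*+G_0\Delta z .$$
Passing to this pair does not increase $E\|\theta\|^2$, $E\|Y\|^2$ or $E\|Y-A\theta\|^2$, and does not decrease $E\|C\theta\|^2$.

For every matrix $X$ we have $\det(X\Delta^2X^T)\ge k^{-4k}\det(XX^T)$. Hence $\log\det{\rm Cov}\,Y$ and $\log\det{\rm Cov}(Y|\theta)$ each fall by at most $4k\log k$. It follows that
$$\Lambda_0=\log\frac{d\mathcal L(Y')}{dP_0},\qquad\Lambda_1=\log\frac{d\mathcal L(Y'|\theta')}{dP_{\theta'}}$$
have $Q$-means at most $(1-\varepsilon)L+2k\log k$.

The quadratic part of $\Lambda_i$ is $\frac12\|G_i\Delta z\|^2$ minus a nonnegative form. The numbers $s_j$ in (2.3) are therefore at most $13L/k$, and by (2.2) this part has variance at most $26L^2/k$. The linear part has variance at most $b_i^2\|G_i\Delta\|^2\le144L^2/k$. By (4.1) we also have
$${\rm Var}\|\theta'\|^2\le8/k,\qquad{\rm Var}\|C\theta'\|^2\le8(E\|C\theta'\|^2)^2/k.$$
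Chebyshev's inequality now shows that, with $Q$-probability at least $1/2$,
$$\|\theta'\|\le1,\qquad\|C\theta'\|^2>(1-\varepsilon)^2U(L),\qquad\Lambda_0,\Lambda_1\le L-2 .$$
Take any test for $c^2=(1-\varepsilon)^2U(L)$, split this event according to its decision, and change measure on each part. The two maximal error probabilities then sum to at least $e^{2-L}/2>2e^{-L}$. □

### 4.2 Sharpness of the bound of Puhalskii and Spokoiny

Expressed as a radius, the estimation bound of Puhalskii and Spokoiny is the error of optimal recovery under noise of squared norm $2L$. By Melkman and Micchelli, 1979, this error is
$$\omega(L)=\sup\{\|C\theta\|:\ \|\theta\|\le1,\ \|A\theta\|^2\le2L\}.$$

**Theorem 4.2** *In every model (2.1), for $L>0$ and $0<\varepsilon<1$,*
$$\max\{\omega(L)^2,V(0)\}\le V(L)\le\frac{\omega(L)^2}{1-\varepsilon}+\Big(1+\frac4{\varepsilon^2}\Big)V(0).$$
*In particular, $r(L)\sim\omega(L)$ along any sequence of such models with $L\to\infty$ and $V(0)=o(\omega(L)^2)$.*

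**Proof** We have $\|b+Wx\|^2-t\|x\|^2\le\langle b,(I-WW^*/t)^{-1}b\rangle$. Taking $b=(C-WA)\theta$ and $x=A\theta$ gives $\omega(L)^2\le V(L)$. Monotonicity gives $V(0)\le V(L)$.

For the upper bound we may work in finite dimensions, by Lemma 2.2. Take a maximiser in Lemma 2.1 and let $\Sigma={\rm Cov}(\theta|Y)$. Then $V(L)=\operatorname{tr}C\Sigma C^T$ and ${\rm Cov}(Y-A\theta)\succeq A\Sigma A^T$. Let $\Pi$ be the spectral projection of $\Sigma^{1/2}A^TA\Sigma^{1/2}$ on the eigenvalues above $s_0=4/\varepsilon^2$. Put $\Sigma_1=\Sigma^{1/2}\Pi\Sigma^{1/2}$ and $\Sigma_2=\Sigma-\Sigma_1$.

Since $\psi(s)\ge(1-\varepsilon)s$ for $s\ge s_0$, inequality (2.5) gives $(1-\varepsilon)\operatorname{tr}A\Sigma_1A^T\le2L$. Lemma 4.1 then yields $(1-\varepsilon)\operatorname{tr}C\Sigma_1C^T\le\omega(L)^2$.

Since $\|A\Sigma_2A^T\|\le s_0$, the posterior covariance under the prior $\mathcal N(0,\Sigma_2)$ and the laws $P_\theta$ is at least $\Sigma_2/(1+s_0)$. The corresponding Bayes risk is at most $V(0)$, because $\operatorname{tr}\Sigma_2\le1$. Hence $\operatorname{tr}C\Sigma_2C^T\le(1+s_0)V(0)$. The last claim follows from (3.1). □

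## 5 Statistical Applications

### 5.1 The sequence model

Let $x>0$ and $\lambda\ge0$. The inequality $(1-w)^2\le x(1-\lambda w^2)$ is solvable exactly when $\lambda(1-x)\le1$. Its solution of least modulus is
$$w(\lambda,x)=\frac{(1-x)_+}{1+\sqrt{x(1-\lambda+\lambda x)}}. \tag{5.1}$$

**Proposition 5.1** *In Example 2.1,*
$$V(L)=\inf\Big\{2Lt+\mu-t\sum_i\log(1-\sigma_i^2w_i^2/t)\Big\},\qquad w_i=w(\sigma_i^2/t,\mu a_i^2).$$
*The infimum is over $t,\mu>0$ with $\sigma_i^2(1-\mu a_i^2)\le t$ for all $i$. The corresponding estimators are $\hat f_i=w_iy_i$.*

**Proof** The convex, lower semicontinuous function $J(t,\cdot)$ is invariant under conjugation by diagonal sign matrices. Averaging over these, we may take $W={\rm diag}(\sigma_iw_i)$. The second term of $J$ is then at most $\mu$ exactly when $(1-w_i)^2\le\mu a_i^2(1-\sigma_i^2w_i^2/t)$ for all $i$. The first term increases with each $|w_i|$. □

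At $\lambda=0$, formula (5.1) gives Pinsker's weights $(1-\sqrt x)_+$. At $\lambda=1$ it gives $(1-x)_+/(1+x)$.

### 5.2 "Signal + white noise"

Fix $\beta,R>0$, and let
$$y_i=f_i+n^{-1/2}\xi_i,\qquad\sum_{i\ge1}i^{2\beta}f_i^2\le R^2 .$$
Write $e_n$ and $r_n$ for the minimax error probability and radius in $\ell_2$, and put $N=(nR^2)^{1/(2\beta+1)}$. Define
$$g_\lambda(x)=-\frac1\lambda\log\big(1-\lambda\,w(\lambda,x^{2\beta})^2\big),$$
extended by continuity to $\lambda=0$. For $0\le\lambda\le1$ put
$$\bar g(\lambda)=\int_0^1g_\lambda(x)\,dx,\qquad\Phi(\lambda)=(2\beta+1)\Big(\frac{\bar g(\lambda)}{2\beta}\Big)^{2\beta/(2\beta+1)} .$$

Where it is defined, $g_\lambda(x)$ is nonincreasing in $x$ and nondecreasing in $\lambda$. Also $g_1(x)\le2\beta\log(1/x)$ on $(0,1]$. Hence $\Phi$ is continuous and nondecreasing. Its initial value
$$\Phi(0)=(2\beta+1)^{1/(2\beta+1)}\big(\beta/(\beta+1)\big)^{2\beta/(2\beta+1)}$$
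is Pinsker's constant.

**Theorem 5.1** *Let $L=L_n\to\infty$ with $\limsup2L/(nR^2)<1$. Then*
$$n\,r_n(L)^2=\inf_{0<\lambda\le1}\Big\{\frac{2L}\lambda+\Phi(\lambda)(nR^2-2L)^{1/(2\beta+1)}\Big\}+o(N). \tag{5.2}$$
*Consequently, for every $x>0$,*
$$\lim_{n\to\infty}\frac1N\log e_n\big(\sqrt{xN/n}\big)=-\mathcal I(x),\qquad\mathcal I(x)=\sup_{0<\lambda\le1}\frac\lambda2\big(x-\Phi(\lambda)\big), \tag{5.3}$$
*and, for every fixed $c\in(0,R)$,*
$$\log e_n(c)=-\frac{nc^2}2+\Big(\frac{\Phi(1)}2+o(1)\Big)\big(n(R^2-c^2)\big)^{1/(2\beta+1)}. \tag{5.4}$$

**Proof** In Proposition 5.1 put $t=1/(n\lambda)$ and $\mu=R^2M^{-2\beta}$. Then
$$nV(L)=\inf\Big\{\frac{2L}\lambda+nR^2M^{-2\beta}+\sum_ig_\lambda(i/M)\Big\},$$
where $\lambda,M>0$ and $\lambda(1-M^{-2\beta})\le1$. For $a>0$ and $\lambda\le1$,
$$\min_M\{M\bar g(\lambda)+aM^{-2\beta}\}=\Phi(\lambda)a^{1/(2\beta+1)}. \tag{5.5}$$
We first prove (5.2) with $V(L)$ in place of $r_n(L)^2$.

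For the lower bound, let $\lambda'=\min(\lambda,1)$. The constraint gives $2L/\lambda\ge2L/\lambda'-2LM^{-2\beta}$. By monotonicity and the logarithmic bound on $g_1$, for each $\varepsilon>0$,
$$\sum_ig_\lambda(i/M)\ge(1-\varepsilon)M\bar g(\lambda')-O(1)$$
uniformly in $\lambda$ and $M$. Now use (5.5) with $a=nR^2-2L$.

For the upper bound we may pass to a subsequence on which $L/n$ converges. If $\lambda\le1$, the sum is at most $M\bar g(\lambda)$, so
$$nV(L)\le2L/\lambda+\Phi(\lambda)N. \tag{5.6}$$
This settles the case $L/n\to0$.

If the limit of $L/n$ is positive, then $L/N\to\infty$. By continuity of $\Phi$, the infimum in (5.2) then equals its value at $\lambda=1$ up to $o(N)$. Take the minimiser $M$ in (5.5) for $\lambda=1$ and $a=nR^2-2L$, and use it with $\lambda=(1-M^{-2\beta})^{-1}\to1$. For $0<s<1$ the weight $w=w(\lambda,s)$ satisfies $1-\lambda w^2=(1-w)^2/s\ge s$. Thus $g_\lambda(x)\le2\beta\log(1/x)$ on $[1/M,1]$. Dominated convergence gives $\sum_ig_\lambda(i/M)\sim M\bar g(1)$, which is the required upper bound.

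By (3.1) and (5.6), $n(V(L)-r_n(L)^2)=O(\log L+N\log L/L)=o(N)$. This proves (5.2).

Take $L=\ell N$ with $\ell>0$. Then $nr_n(L)^2/N$ tends to $\inf_\lambda\{2\ell/\lambda+\Phi(\lambda)\}$. This limit is strictly increasing in $\ell$, and it is below $x$ exactly when $\ell<\mathcal I(x)$. This gives (5.3).

For (5.4), put $N_c=(n(R^2-c^2))^{1/(2\beta+1)}$ and $2L=nc^2-yN_c$ with $y$ fixed. Then (5.2) reads $nr_n(L)^2=nc^2+(\Phi(1)-y+o(1))N_c$. Take $y$ on either side of $\Phi(1)$. □

**Remark 5.1** In this model the bound of Puhalskii and Spokoiny is the exponent $nc^2/2$. On the scale of (5.3) it would give $x/2$, which exceeds $\mathcal I(x)$ for every $x>0$. For fixed $c$ it gives the correct leading term, and (5.4) shows that it misses a factor growing like the exponential of a power of $n$. For $\beta=1$ we have $\bar g(1)=\pi-2$, so $\Phi$ runs from $\Phi(0)\approx0.909$ to $\Phi(1)=3(\pi/2-1)^{2/3}\approx2.064$.

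## A Appendix

### A.1 A small-ball estimate for two quadratic forms

We use the theorem of Brickman, 1961: if $M_1,M_2$ are real symmetric $k\times k$ matrices and $k\ge3$, then the set $\{(w^TM_1w,\,w^TM_2w):\|w\|=1\}$ is convex.

**Lemma A.1** *There is an absolute constant $\kappa_0$ with the following property. Let $z$ be standard Gaussian in any finite dimension, and let $\mathcal M$ be a linear space of symmetric matrices with $\dim\mathcal M\le2$. Then, for $0<\delta\le1/2$,*
$$P\big(|z^THz-\operatorname{tr}H|\le\delta\|H\|_2\ \text{ for all }H\in\mathcal M\big)\ge\delta^{\kappa_0}.$$

**Proof** Let $H_1,H_2$ be an orthonormal basis of $\mathcal M$, padded with zeros if necessary. Put $X(z)=(z^TH_iz-\operatorname{tr}H_i)_{i=1,2}$. We must bound $P(\|X(z)\|\le\delta)$ from below.

Any linear combination $\zeta$ of the coordinates of $X$ has the form $\sum\alpha_j(z_j^2-1)$ in suitable coordinates. Hence $E\zeta=0$ and $E\zeta^4\le15(E\zeta^2)^2$. If $\zeta\not\equiv0$, Hölder's inequality gives
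$$P(\zeta<0)\ge\frac{(E|\zeta|)^2}{4E\zeta^2}\ge\frac1{60}.$$
Thus $X$ lies in any given open half-plane bounded by a line through the origin with probability at most $59/60$. By Fatou's lemma, the same bound holds for each sector $\{x\ne0:\arg x\in[\alpha,\alpha+\pi)\}$.

Let $k=500$, and let $Z$ be a matrix whose columns $z^{(1)},\dots,z^{(k)}$ are independent copies of $z$. If the convex hull of the points $X(z^{(j)})$ misses the origin, then all these points lie in the sector starting at the direction of one of them. This has probability at most $k(59/60)^{k-1}<1/4$.

Put $M_i=Z^TH_iZ-(\operatorname{tr}H_i)I_k$. Then $E\|M_i\|_2^2\le k(k+1)$. So, with probability at least $1/2$, the convex hull contains the origin and
$$\|M_1\|_2^2+\|M_2\|_2^2\le8k(k+1).$$
For unit vectors $w\in R^k$ we have $X(Zw)=(w^TM_1w,\,w^TM_2w)$. On the event just described, Brickman's theorem gives a unit vector $w_0$ with $X(Zw_0)=0$. Moreover, $\|X(Zw)\|\le6k\|w-w_0\|$ for all unit $w$.

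Now take $w$ uniform on the sphere and independent of $Z$. Then $Zw$ is standard Gaussian. A spherical cap of radius $\delta/6k$ has measure at least $c_0\delta^{k-1}$, with an absolute constant $c_0>0$. Therefore $P(\|X(z)\|\le\delta)\ge c_0\delta^{k-1}/2$. □

### A.2 Proof of Lemma 3.1

Let $F$ and $G$ be the $uu$ and $uv$ blocks of $H_1$. For $H=aH_1+a'H_0$ these blocks are $aF$ and $aG$. Both $|a|\|F\|_2$ and $|a|\|G\|_2$ are at most $\|H\|_2$. Put
$$\rho=\delta/4,\qquad q=\rho^{\kappa_0},\qquad s_0=\rho\sqrt q/4.$$

We require of $v$ that
$$|v^TH^{vv}v-\operatorname{tr}H^{vv}|\le\rho\|H^{vv}\|_2\ \text{ for all }H\text{ in the span},\qquad\|Gv\|^2\le2\|G\|_2^2/q .$$
By Lemma A.1 and Markov's inequality, this has probability at least $q/2$.

Given $v$, let $h=Gv/\|Gv\|$, or a fixed unit vector if $Gv=0$. Write $u=sh+u'$ with $u'\perp h$. We require that
$$|u'^TFu'-\operatorname{tr}F+h^TFh|\le\rho\|F\|_2,\qquad(h^TFu')^2\le2\|F\|_2^2/q,\qquad|s|\le s_0 .$$
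By Lemma A.1 in $h^\perp$ and Markov's inequality, the first two conditions hold together with conditional probability at least $q/2$. The third is conditionally independent of them and has probability at least $s_0/2$.

Let $\Omega$ be the set where all these conditions hold. Its probability is at least $q^2s_0/8\ge\delta^{\kappa_1}$ for a suitable absolute constant $\kappa_1$. Replacing $v$ by $-v$ can only change the signs of $h$ and $s$, so $\Omega$ is invariant.

Finally, $z^THz-\operatorname{tr}H+h^THh$ equals
$$(v^TH^{vv}v-\operatorname{tr}H^{vv})+a(u'^TFu'-\operatorname{tr}F+h^TFh)+a(s^2h^TFh+2s\,h^TFu'+2s\,h^TGv).$$
On $\Omega$ its modulus is at most $(2\rho+s_0^2+4s_0\sqrt{2/q})\|H\|_2\le\delta\|H\|_2$. □

## References

Allard, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

Bahadur, R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā*, 22:229–252.

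Barvinok, A. (1995). Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13:189–202.

Brickman, L. (1961). On the field of values of a matrix. *Proc. Amer. Math. Soc.*, 12:61–66.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23:493–507.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270.

Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18:1416–1437.

El Hanchi, A., Maddison, C. and Erdogdu, M. (2024). Minimax linear regression under the quantile risk. *Proc. 37th Conference on Learning Theory*.

Ermakov, M. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.*, 35:667–679.

Ermakov, M. (2008). Nonparametric hypothesis testing with small type I or type II error probabilities. *Probl. Inf. Transm.*, 44.

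Haroutunian, E. (1968). Estimates of the exponent of the error probability for a semicontinuous memoryless channel. *Probl. Peredachi Inf.*, 4(4):37–48.

Kim, I. (2026). High-confidence minimax testing with prescribed errors. arXiv:2606.31593.

Levy, B. and Nikoukhah, R. (2004). Robust least-squares estimation with a relative entropy constraint. *IEEE Trans. Inform. Theory*, 50:89–104.

Ma, T., Verchand, K. and Samworth, R. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

Melkman, A. and Micchelli, C. (1979). Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM J. Numer. Anal.*, 16:87–105.

Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358.

Pathak, R., Wainwright, M. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 52.

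Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16:120–133.

Puhalskii, A. and Spokoiny, V. (1996). On large deviation efficiency in statistical inference. Preprint; published in *Bernoulli*, 4 (1998):203–272.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8:171–176.

Tsybakov, A. (1997). Asymptotically efficient signal estimation in $L_2$ under general loss functions. *Probl. Inf. Transm.*, 33:78–88.

Whittle, P. (1981). Risk-sensitive linear/quadratic/Gaussian control. *Adv. Appl. Probab.*, 13:764–777.
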